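# Opaque Selling without Commitment: How Often Should Inventories Be Disclosed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic models of opaque selling let the seller choose which good fills an order, while customers ignore how he chooses. This paper studies the game in which risk-neutral customers anticipate that choice and cannot verify the seller's draws. The season has $T$ periods, inventories are proportional to $T$, the catalog is finite, and valuations have an arbitrary distribution. The seller may discard stock and has some end-of-season goodwill at stake.

With real-time disclosure of his records and a large enough constant stake, we determine all equilibrium payoffs. Up to $O(\sqrt T)$, the best is the fluid revenue under the *worst* priority rule for fulfillment. In contrast, whenever opaque selling has fluid value, $O(\log T)$ disclosures and a large enough constant stake recover the full-commitment revenue up to $O(\sqrt T)$, in a perfect equilibrium where a failed check triggers real-time disclosure. This order is optimal: in a two-good instance with a bounded stake, any gain proportional to $T$ requires $\Omega(\log T)$ disclosures. We also identify the limiting revenue without in-season disclosure, for stakes that are $o(T)$ and at least a large enough multiple of $T^{2/3}$.

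**Keywords:** Opaque Selling; Rational Expectations; Inventory Disclosure; Fluid Limits.

## 1 Introduction

Travel sites and online retailers sell opaque goods (OGs), whose identity the buyer learns only after paying. An OG segments the market, and it lets the seller deliver whichever good he can best spare. These two benefits conflict. Customers pay for the chance of receiving a good they like, but after the sale the seller prefers to hand over the good with the lowest opportunity cost.

Liu, Xiao and Zhang (2021) formulate the dynamic control of many OGs with finite inventories. Their seller optimizes fulfillment, but their choice probabilities do not depend on it, and their examples assume that customers expect equal odds. They note that customers may react to fulfillment decisions and leave this aside. It is therefore open how much of the value of opaque selling survives when customers understand the seller's incentives.

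Consider a stylized example. A customer values two goods at $(1-\xi,\xi)$, with $\xi$ uniform on $[0,1]$. There are $T$ customers and $T/2$ units of each good. In the fluid limit, regular selling earns $1/2$ per customer. A seller who can commit to even odds earns $5/8$, by pricing each good at $3/4$ and the OG at $1/2$.

Now let customers observe every past transaction. One might expect this to make even odds easy to sustain, since the market is symmetric and the seller's conduct is public. Yet the best equilibrium earns only $9/16$ (Appendix A). Exactly half of the gain disappears.

We ask what a seller without commitment can earn, and how this depends on when his records become public. Our contributions are as follows.

1. **Real-time disclosure (Theorem 1).** With a large enough constant goodwill stake, the best equilibrium is given exactly by a dynamic program. It charges each sale the *largest* opportunity cost among the goods that may be delivered, whereas the recursion of Liu, Xiao and Zhang charges the smallest. Its fluid limit is the minimum of $m!$ choice-based linear programs, one for each ordering of the $m$ goods.

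2. **Logarithmically many disclosures suffice (Theorem 2).** Suppose that opaque selling has fluid value and the stake exceeds an instance-dependent constant. Then $O(\log T)$ geometrically spaced disclosures support the full-commitment revenue, less $O(\sqrt T)$. Disclosure becomes real-time after a failed check, which never occurs in equilibrium.

3. **They can be necessary (Theorem 3).** In one two-good instance with a bounded stake, every disclosure rule needs $\Omega(\log T)$ disclosures to obtain a positive fraction of the gain. In the same instance, real-time disclosure obtains no positive fraction of it either.

4. **No in-season disclosure (Theorem 4).** The limiting revenue is that of the best fluid plan whose lotteries use only the goods with the lowest bid prices, subject to two optimality conditions. Attaining it uses a stake of order $T^{2/3}$ and an equilibrium that need not be perfect.

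Section 2 reviews related work and Section 3 sets up the game. Sections 4, 5 and 6 treat real-time, periodic and no disclosure, and Section 7 concludes. Proofs are in Appendix B. The seller is "he" and a customer is "she."

## 2 Literature Review

Fay and Xie (2008) and Balestrieri et al. (2021) study lotteries over substitutes with given odds. Jerath et al. (2010) introduce rational expectations about the supplier of an opaque good. Fay and Xie (2015) show that assigning products early can raise prices, and Li et al. (2020) examine whether to reveal inventories. These are stylized models with few goods and periods.

Another stream fixes how customers value an OG, or how they respond to it, and optimizes operations. Examples are Liu, Xiao and Zhang (2021), Freund et al. (2023) and El Housni et al. (2025). Sailer et al. (2026) compute truthful state-dependent odds and limit misreporting through a constraint, with allocation rules held fixed in their solution approach. Here truthfulness must follow from the seller's incentives. To our knowledge, this game has not previously been solved for many goods and a long season.

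Several of our ideas come from repeated games. Fudenberg et al. (1990) show that a long-run player who mixes against short-run players is held to the worst action in his support. Theorem 1 extends this principle to payoffs that depend on depleting inventories. Abreu et al. (1991) show that delayed information can improve incentives. Best and Quigley (2024) show that coarse records can replace commitment in persuasion. Quotas discipline hidden choices in Jackson and Sonnenschein (2007) and Lin and Liu (2022). Building incentives backward from a terminal reward goes back to Benoit and Krishna (1985). What is new here is the pair of fluid characterizations and the matching logarithmic bounds for a seller with finite stocks.

Our fluid analysis also uses dual descent for resource-constrained control (Immorlica et al., 2022; Balseiro et al., 2023) and the rounding theorem of Budish et al. (2013).

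## 3 Model Formulation

### 3.1 Problem Description

There are $m$ goods and $T$ periods. The initial stock is an integer vector $Q=Tq$, where $q\in(0,1]^m$ is fixed. Let $\underline q=\min_i q_i$. One risk-neutral, unit-demand customer arrives in each period. Valuations $v\in\mathbb R_+^m$ are private and independent across customers, with a common distribution that is otherwise arbitrary.

The catalog has $n$ products. Product $j$ has a price $r_j\in(0,1]$ and a nonempty set $A_j$ of goods. It is *physical* if $|A_j|=1$ and an OG otherwise. Several products may share a set, so dynamic pricing on a finite ladder is included. We assume that each good in $A_j$ is also available as a physical product at price $r_j$.

In each period the seller offers a set $S$ of products. Following the honesty constraint of Liu, Xiao and Zhang (2021), every good contained in $S$ must be in stock. If the customer buys $j$, the seller delivers a good of his choice from $A_j$. He may then discard any units. His randomization is private.

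A customer who expects product $j$ to be filled according to the odds $x_j$, a probability vector on $A_j$, obtains surplus $v\cdot x_j-r_j$ from it. She maximizes surplus, with zero for no purchase. When all offered products are physical, ties follow a fixed priority order with no purchase last. Otherwise any tie-breaking is allowed.

A *menu* $u=(S,x,P)$ lists an offer set, its odds, and resulting choice probabilities. Its expected revenue and consumption are

$$\rho(u)=\sum_{j\in S}P_jr_j,\qquad c(u)=\sum_{j\in S}P_jx_j .$$

The set $\mathcal U$ of menus is compact, because weak-* limits of optimal choice rules are optimal for the limiting odds.

### 3.2 Disclosure and Equilibrium

A *disclosure* publishes the complete record of past offers, purchases, deliveries and discards. Under a *disclosure rule*, each published record, including the empty initial one, determines the next disclosure date. There is always a disclosure at the end of period $T$. A customer sees only the date, the latest record and the current offer set. Disclosure is *real-time* if it occurs after every period.

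The seller's *payoff* is his revenue plus goodwill $g\in[0,G]$, which may depend on the final record. The stake $G$ represents future business that he can lose.

An *equilibrium* specifies a seller strategy, a goodwill function, and a response for every date, record and offer set $S$. The response is a menu with offer set $S$. Two conditions must hold.

- **(E1)** The strategy maximizes the seller's expected payoff.
- **(E2)** At every date, record and offer set that occur with positive probability, $x_j$ is the conditional law of the good delivered if $j$ is chosen.

An equilibrium is *perfect* if, in addition:

- (E1) holds after every history, and (E2) holds conditional on every record;
- at an offer that has probability zero given the record, the odds equal the seller's delivery law at some conjectured history since that record.

Our upper bounds apply to all equilibria. An equilibrium *uses at most $K$ disclosures* if this is true with probability one.

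### 3.3 Fluid Benchmarks

A *plan* is a probability distribution on $\mathcal U$ with $\mathbb E\,c(u)\le q$. Let $R_C$ be the largest value of $\mathbb E\rho(u)$ over plans. This is the fluid revenue per period under full commitment. By Carathéodory's theorem, $m+2$ menus suffice to attain it.

Write $u_s$ for the menu in period $s$. By (E2), expected revenue and deliveries in that period are $\mathbb E\rho(u_s)$ and $\mathbb E c(u_s)$. Hence no equilibrium has revenue above $TR_C$.

Let $R_0$ be the corresponding value when only physical products are offered. Linear programming duality gives

$$R_0=\min_{w\ge0}\{w\cdot q+H_0(w)\},\qquad H_0(w)=\max_{u\text{ physical}}\{\rho(u)-w\cdot c(u)\}.$$

The fluid value of opaque selling is $\gamma=R_C-R_0$.

Let $V_t(y)$ be the optimal expected revenue from physical products with $t$ periods left and stock $y$. Let $e_i$ denote the $i$th unit vector.

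**Lemma 1.**

*(i) $V_t(y)$ is nondecreasing in $t$ and $y$, and $V_t(y)\le w\cdot y+tH_0(w)$ for all $w\ge0$.*

*(ii) $V_t(y)-V_t(y-e_i)\le m$ whenever $y_i\ge1$.*

*(iii) Under real-time disclosure, for each constant $g\in[0,G]$ there is a perfect equilibrium from $(t,y)$ with payoff $V_t(y)+g$.*

We call the equilibrium in (iii) the *regular equilibrium*.

## 4 Real-Time Disclosure and Its Fluid Limit

A seller who randomizes between goods must be indifferent between them. When his deliveries are observed, any advantage from delivering an abundant good must therefore be cancelled in later play. This suggests the recursion $W_0=0$ and

$$W_t(y)=W_{t-1}(y)+\max_{u}\sum_{j\in S}P_j\Big[r_j-\max_{i\in\operatorname{supp}x_j}\big(W_{t-1}(y)-W_{t-1}(y-e_i)\big)\Big]. \tag{1}$$

The outer maximum is over menus that can be offered at stock $y$. It is attained because the objective is upper semicontinuous.

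For an ordering $\pi$ of the goods, let $c^\pi(u)$ be the consumption obtained by charging every sale of $j$ entirely to the first good in $\operatorname{supp}x_j$. Define

$$R^\pi=\sup\{\mathbb E\rho(u):\ \mathbb E\,c^\pi(u)\le q\},\qquad R_{RT}=\min_\pi R^\pi,$$

where the supremum is over finitely supported distributions on $\mathcal U$. Also let

$$H_{RT}(w)=\max_{u\in\mathcal U}\sum_{j\in S}P_j\Big(r_j-\max_{i\in\operatorname{supp}x_j}w_i\Big).$$

**Theorem 1.** *Suppose disclosure is real-time.*

*(i) Every equilibrium payoff lies in $[V_T(Q),\,W_T(Q)+G]$. If $G\ge m$, every point of this interval is the payoff of a perfect equilibrium.*

*(ii) We have $R_{RT}=\min_{w\ge0}\{w\cdot q+H_{RT}(w)\}$ and*

$$TR_{RT}-\frac{\sqrt{mT}}{\underline q}\ \le\ W_T(Q)\ \le\ TR_{RT}.$$

For $m\le G=o(T)$, the best equilibrium revenue per period thus converges to $R_{RT}$. The seller earns what he would earn if customers trusted his odds but an adversary fixed a priority order for drawing down his stock.

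This explains the stylized example. The function $H_{RT}$ need not be convex, so a symmetric market can have an asymmetric minimizer. There it is $w=(1/2,0)$.

## 5 Periodic Disclosure

### 5.1 The Block Policy and Its Asymptotic Optimality

If disclosure is delayed, the seller can keep his total deliveries almost deterministic while each customer still faces a true lottery.

**Lemma 2.** *For every probability vector $x$ on a finite set and every $L$, there is a random sequence $I_1,\dots,I_L$ in which each $I_k$ has law $x$ and, surely,*

$$\big|\#\{k\le\ell:I_k=i\}-\ell x_i\big|<1\quad\text{for all } i \text{ and } \ell\le L .$$

Fix a plan with $J\le m+2$ menus and mean revenue $\bar\rho$. Let $y(t)=\lceil tq\rceil$, rounded coordinatewise.

**Definition 1 (Block Policy).** *In a block of $L$ periods that starts with $t$ periods left and stock $y(t)$, the seller proceeds as follows.*

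1. *Publicly fix a schedule $u_1,\dots,u_L$ of the plan's menus. It is one realization of Lemma 2 for the plan's weights.*
2. *For each of these menus and each product $j$ in it, privately draw a sequence from Lemma 2 for $x_j$. Give its $k$th entry to the $k$th buyer of that product under that menu.*
3. *Let $Z$ be the sum of the odds vectors of the purchases so far in the block. Offer the scheduled set if $Z_i\le Lq_i-Jn-2$ for every $i$. Otherwise offer nothing.*
4. *At the end of the block, discard down to $y(t-L)$.*

The block *passes the check* if the offers obey Step 3 and the final stock is $y(t-L)$.

**Lemma 3.** *The block policy is feasible and passes the check for every sequence of customer choices. If customers respond to the scheduled sets with the scheduled menus, their odds are correct, and expected revenue is at least $L\bar\rho-C_0\sqrt L$. Here $C_0=J+(Jn+J+4)/\underline q$.*

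A longer block gives the seller more room to cheat. However, what he stands to lose is proportional to the time left after the block. Block lengths can therefore grow geometrically, counting backward from the end of the season.

**Theorem 2.** *Suppose $\gamma>0$. There are constants $C$ and $G_0$, depending only on $(m,n,\underline q,\gamma)$, with the following property. For every $T$ and every $G\ge G_0$, some disclosure rule has a perfect equilibrium that uses at most*

$$2+\frac{\log T}{\log(1+\gamma/4)}$$

*disclosures and has expected revenue at least $TR_C-C\sqrt T$. The rule follows a fixed calendar and switches to real-time disclosure after a failed check.*

The switch is needed only for perfection. The proof shows that the same outcome is an equilibrium when the calendar cannot be changed.

### 5.2 A Matching Lower Bound

In the following instance we rescale money so that prices lie in $(0,3]$.

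**Example 1.** There are two goods and $q=(5/8,1)$. A customer is *high*, with $v=(3,0)$, with probability $1/4$. Otherwise she is *low*, with $v=(2,1)$. The catalog is any one satisfying Section 3.1 that contains good 1 at prices 2 and 3, good 2 at price 1, and the OG $\{1,2\}$ at price $3/2$.

**Theorem 3.** *In Example 1, $R_0=R_{RT}=7/4$ and $R_C=15/8$. Under any disclosure rule, an equilibrium that uses at most $K$ disclosures has expected revenue at most*

$$\tfrac74T+3^K\big(G+9T^{3/4}\big).$$

*In particular, if $G\le T^{3/4}$, a revenue of $(7/4+\delta)T$ with $\delta>0$ requires $K\ge\log_3(\delta T^{1/4}/10)$.*

The bound holds however rich the catalog is, and it allows disclosure dates to depend on earlier records. Its proof shows that each disclosure can at most triple the seller's gain over regular selling, apart from a fluid approximation error. Together, Theorems 2 and 3 show that $\Theta(\log T)$ is the worst-case number of disclosures needed to replace commitment when the stake is a large constant.

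## 6 No Disclosure during the Season

Now let the only disclosure be the final one. Given customers' responses, the seller faces a time-varying version of the control problem of Liu, Xiao and Zhang (2021). Condition (E2) requires those responses to agree with his solution.

Call a plan *self-enforcing* if there are bid prices $w\ge0$ such that

- **(a)** $w\cdot(q-\mathbb E c(u))=0$;
- **(b)** almost surely, $w\cdot x_j=\min_{i\in A_j}w_i$ whenever $P_j>0$;
- **(c)** almost surely, $\rho(u)-w\cdot c(u)\ge H_0(w)$.

Thus unused goods have zero bid price, lotteries deliver only the cheapest eligible goods, and regular selling is not more profitable at these bid prices.

An optimal physical plan is self-enforcing. Conditions (a) and (c) imply $w\cdot q\le1$. By compactness, the mean revenue of self-enforcing plans therefore has a maximum, which we call $R_{ND}$.

**Theorem 4.** *Suppose the only disclosure is at the end of period $T$.*

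*(i) If $G=o(T)$, equilibrium revenue is at most $TR_{ND}+o(T)$.*

*(ii) There is a constant $C$, independent of $T$, such that for $G\ge CT^{2/3}$ some equilibrium has revenue at least $TR_{ND}-CT^{2/3}$.*

Table 1 compares the best limiting revenues, each under the stake required by its theorem. In the stylized example, the commitment plan is self-enforcing with $w=0$. In Example 1, the entry $R_{ND}=7/4$ follows from Theorems 3 and 4.

**Table 1: Best Limiting Revenue per Period**

| | Regular selling | No disclosure | $\Theta(\log T)$ disclosures | Real-time disclosure | Commitment |
|---|---|---|---|---|---|
| Stylized example | 1/2 | 5/8 | 5/8 | 9/16 | 5/8 |
| Example 1 | 7/4 | 7/4 | 15/8 | 7/4 | 15/8 |

## 7 Concluding Remarks

When customers anticipate fulfillment, the value of opaque selling depends on the timing of disclosure, and the dependence is not monotone. Real-time records force the seller to account for every lottery at its most expensive outcome. Very rare records may leave too little at stake. A geometric calendar avoids both losses.

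These conclusions concern the best equilibrium and rely on unverifiable draws. A certified lottery held after the purchase would supply commitment directly. Our constructions in Sections 5 and 6 also use free disposal.

Three questions remain. Can inventory counts alone replace full transaction records in Theorem 2? Can Theorem 2 be made perfect with a calendar that never changes? Does Theorem 4(ii) hold with a constant stake and a perfect equilibrium?

## Appendix A: Revenues in the Stylized Example

Take any catalog containing the OG and both goods at price $1/2$, and both goods at price $3/4$.

*Lower bounds.* Offering both goods at $1/2$ earns $1/2$. The commitment menu of Section 1 earns $5/8$ when indifferent customers buy the OG. Both menus consume $q=(1/2,1/2)$.

If $\pi$ ranks good 1 first, offer good 1 at $3/4$, good 2 at $1/2$, and the OG at $1/2$ with even odds. Customers in $[0,1/4)$ buy good 1, those in $(1/4,1/2)$ buy the OG, and the rest buy good 2. Revenue is $9/16$ and $c^\pi=q$. The other ordering is symmetric.

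*Upper bounds.* Fix a menu. Let $a(\xi)$ be the odds chosen by type $\xi$, with $a=0$ for no purchase. Her surplus is nonnegative and convex in $\xi$, with slope $a_2-a_1$ almost everywhere. Let $\xi_0$ minimize it. Integration by parts gives

$$\rho\le\int_0^{\xi_0}\big[(1-2\xi)a_1+2\xi a_2\big]d\xi+\int_{\xi_0}^1\big[(2-2\xi)a_1+(2\xi-1)a_2\big]d\xi .$$

On the left interval $a_1\ge a_2$, so a purchase contributes at most $\max\{1-2\xi,1/2\}$ and has $a_1>0$. On the right interval $a_2\ge a_1$, so a purchase contributes at most $\max\{2\xi-1,1/2\}$. Hence $R_C\le 1/2+1/16+1/16=5/8$.

Physical purchases contribute $1-2\xi$ on the left and $2\xi-1$ on the right, so $R_0\le1/2$.

Finally, charge $1/2$ whenever $a_1>0$. This yields

$$H_{RT}(\tfrac12,0)\le\int_0^1(\tfrac12-2\xi)^+d\xi+\int_0^1(2\xi-1)^+d\xi=\tfrac5{16}.$$

By Theorem 1(ii), $R_{RT}\le1/4+5/16=9/16$.

## Appendix B: Proofs

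**Proof of Lemma 1.** Part (i) follows by induction from the Bellman equation for $V$.

For (ii), let $k(y)$ count the positive coordinates of $y$. We show by induction on $t$ that $V_t(y)-V_t(y-e_i)\le k(y)$. At stock $y-e_i$, use the optimal offer for $y$, removing the products of good $i$ if $y_i=1$.

Each customer ranks the options strictly. Her choice therefore changes only if $y_i=1$ and she would have bought good $i$. If her choice is unchanged, the revenues agree and the next stocks differ by $e_i$, so the loss is at most $k(y)$. If it changes, the current revenue falls by at most one. The larger system moves to $y-e_i$, and the smaller system has at most one unit less. The loss is then at most $1+k(y-e_i)=k(y)$.

For (iii), the seller uses an optimal physical policy and never discards. If he sells an OG $j$ at $(t,y)$, he delivers a fixed maximizer $i(j)$ of $V_{t-1}(y-e_i)$ over $A_j$. Customers expect this and treat $j$ as the physical product $(r_j,\{i(j)\})$, including in ties. That product is in the catalog, so no offer yields more than $V_t(y)$. Backward induction gives perfection. □

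**Proof of Theorem 1.** (i) Responses to physical offers are fixed, so the seller can secure $V_T(Q)$. By induction, $W_t$ is nondecreasing in $y$ and $W_t\ge V_t$.

We show that the continuation payoff at a positive-probability record with state $(t,y)$ is at most $W_t(y)+G$. This is clear for $t=0$. For $t\ge1$, take an offer made with positive probability, with response $(S,x,P)$, and a product $j$ with $P_j>0$.

By (E2), every good in $\operatorname{supp}x_j$ is delivered with positive probability. By (E1), all these goods give the same continuation payoff. By induction and monotonicity, that payoff is at most $\min_{i\in\operatorname{supp}x_j}W_{t-1}(y-e_i)+G$. After no purchase it is at most $W_{t-1}(y)+G$. Averaging and applying (1) proves the bound.

Now let $G\ge m$. We show by induction that each $z\in[V_t(y),W_t(y)+G]$ is a perfect equilibrium payoff. If $z\le V_t(y)+G$, use Lemma 1(iii). This covers $t=0$. Otherwise take a maximizer $u=(S,x,P)$ in (1) and consider promises

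$$z_0\in[V_{t-1}(y),\,W_{t-1}(y)+G],\qquad z_j\in\Big[V_{t-1}(y),\ \min_{i\in\operatorname{supp}x_j}W_{t-1}(y-e_i)+G\Big].$$

These intervals are nonempty by Lemma 1(ii). Write $P_0=1-\sum_jP_j$. As the promises vary, $\rho(u)+P_0z_0+\sum_jP_jz_j$ covers the interval from $\rho(u)+V_{t-1}(y)\le V_t(y)+G$ to $W_t(y)+G$. Choose them so that it equals $z$.

The seller offers $S$ and delivers according to $x$. After any delivery in $\operatorname{supp}x_j$, play continues with an equilibrium of payoff $z_j$. After no purchase, it continues with one of payoff $z_0$. These exist by induction.

Any other offer, any other delivery, and any discard immediately triggers the regular equilibrium with $g=0$. Another offer then yields at most $V_t(y)\le z$. Another delivery or a discard yields at most $V_{t-1}(y)$, which does not exceed the promise. The seller is indifferent over $\operatorname{supp}x_j$, so this is a perfect equilibrium.

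(ii) Let $H^\pi(w)=\sup_u\{\rho(u)-w\cdot c^\pi(u)\}$. The empty menu is strictly feasible, so duality gives $R^\pi=\min_{w\ge0}\{w\cdot q+H^\pi(w)\}$. We have $H^\pi(w)\ge H_{RT}(w)$, with equality when $\pi$ lists the goods in decreasing order of $w_i$. Exchanging the two minima proves the formula for $R_{RT}$.

Induction in (1) gives $W_t(y)\le w\cdot y+tH_{RT}(w)$ for every $w\ge0$. This proves the upper bound.

For the lower bound, observe that $W$ is the value function of a Markov decision process. The seller picks menus, and a sale of $j$ removes a fixed minimizer of $W_{t-1}(y-e_i)$ over $\operatorname{supp}x_j$. It suffices to exhibit one good policy for this process.

Start with $w_1=0$. In period $s$, choose a maximizer in $H_{RT}(w_s)$. Let $d_s\in\{0,e_1,\dots,e_m\}$ be the unit removed, and set $w_{s+1}=(w_s+\eta(d_s-q))^+$. Stop after period $\tau$, the first period in which a good runs out, or $T$ if none does.

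Write $R=R_{RT}\le1$. Given the past, the expected value of period-$s$ revenue minus $w_s\cdot d_s$ is at least $H_{RT}(w_s)\ge R-w_s\cdot q$. Total expected revenue is therefore at least

$$\mathbb E\Big[\tau R+\sum_{s\le\tau}w_s\cdot(d_s-q)\Big].$$

Expand $\|w_{s+1}-w\|^2\le\|w_s+\eta(d_s-q)-w\|^2$ and use $\|d_s-q\|^2\le m$. On every path and for every $w\ge0$, this gives

$$\sum_{s\le\tau}w_s\cdot(d_s-q)\ \ge\ w\cdot\sum_{s\le\tau}(d_s-q)-\frac{\|w\|^2}{2\eta}-\frac{\eta mT}{2}.$$

If $\tau=T$, take $w=0$. Otherwise some good $i$ has run out, and we take $w=(R/q_i)e_i$. In both cases the first term on the right equals $R(T-\tau)$, and $\|w\|\le1/\underline q$. The choice $\eta=1/(\underline q\sqrt{mT})$ completes the proof. □

**Proof of Lemma 2.** We use the following form of Theorem 1 of Budish et al. (2013). Suppose a family of sets of matrix entries is the union of two laminar families. Then any real matrix is a convex combination of integer matrices whose sum over each set lies between the floor and ceiling of the original sum.

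Apply this to the matrix with $L$ rows, each equal to $x$. One laminar family consists of the rows and single entries. The other consists of the initial segments of columns. Each resulting integer matrix has exactly one unit entry per row, and its position in row $k$ defines $I_k$. □

**Proof of Lemma 3.** At most $Jn$ sequences are in use. Whenever Step 3 makes a scheduled offer, past deliveries of good $i$ in the block are thus at most $Z_i+Jn\le Lq_i-2$. Since $y_i(t)-y_i(t-L)\ge Lq_i-1$, the stock exceeds $y_i(t-L)$ by at least one. Hence the offer, the delivery and Step 4 are all feasible.

Offers depend only on purchases, and purchases are independent of the private sequences. The position of the next entry is therefore independent of the sequence, even conditional on the current offer. So the delivered good has law $x_j$.

Let $Z(s)$ be the value of $Z$ after $s$ periods if the schedule were never stopped. The process $Y(s)=Z(s)-\sum_{s'\le s}c(u_{s'})$ is a martingale with $\mathbb E\|Y(L)\|^2\le L$. By Doob's inequality, $Y^*=\max_s\|Y(s)\|$ has mean at most $2\sqrt L$.

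If Step 3 stops the schedule after $\tau<L$ periods, then for some $i$,

$$Lq_i-Jn-2<Z_i(\tau)\le\tau q_i+J+Y^* .$$

Thus the expected number of lost periods is at most $(Jn+J+2+2\sqrt L)/\underline q$. The unstopped schedule earns at least $L\bar\rho-J$, and each lost period costs at most one. □

**Proof of Theorem 2.** *Calendar.* Let $\varepsilon=\gamma/4$, $t_0=0$, and $t_k=\min\{T,\ t_{k-1}+\lfloor\varepsilon t_{k-1}\rfloor+1\}$. Let $K$ be the first index with $t_K=T$. Then $t_1=1$ and $t_k\ge(1+\varepsilon)t_{k-1}$ for $k<K$, which gives the stated bound on $K$.

Block $k$ runs from $t_k$ to $t_{k-1}$ periods left, has length $L_k=t_k-t_{k-1}$, and ends with a disclosure. While all checks have been passed, the seller runs the block policy for a plan attaining $R_C$. If every check is passed, $g=G$. After the first failed check, disclosure is real-time and play follows the regular equilibrium with $g=0$.

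Let $\Phi_k$ be the prescribed continuation payoff at the start of block $k$, with $\Phi_0=G$. Lemma 3 and geometric growth give

$$\Phi_k\ge t_kR_C-C_0\sum_{l\le k}\sqrt{t_l}+G\ \ge\ t_kR_C-C\sqrt{t_k}+G, \tag{2}$$

where $C=C_0\big(1+\sum_{l\ge0}(1+\varepsilon)^{-l/2}\big)$. Taking $k=K$ gives the revenue bound.

*Failing is unprofitable.* Let $w^0$ attain $R_0$. Then $w^0\cdot q\le1$ and $\|w^0\|_1\le1/\underline q$. Put $t=t_{k-1}$. At any point in block $k$, the rest of the block can earn at most $L_k\le\varepsilon t+1$, and the stock is at most $y(t_k)$. By Lemma 1(i), the remaining payoff of a seller who fails the check is at most

$$L_k+w^0\cdot y(t_k)+tH_0(w^0)\ \le\ tR_0+2L_k+1/\underline q\ \le\ tR_C-\gamma t/2+2+1/\underline q .$$

Since $\gamma t/2-C\sqrt t\ge-C^2/(2\gamma)$, inequality (2) shows that this is at most $\Phi_{k-1}$ whenever

$$G\ge G_0:=C^2/(2\gamma)+2+1/\underline q .$$

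*Completing the strategies.* Call a history within a block *compliant* if the block policy generates it with positive probability for some sequence of customer choices. At such a history, the seller follows the policy, with his private sequences conditioned on the history. A scheduled offer of positive probability receives the scheduled response, which is correct by Lemma 3.

All remaining behavior is defined backward through the block. Given the later responses, define three things in period $s$, in this order.

1. At noncompliant histories, choose optimal deliveries and discards.
2. At a zero-probability offer, the customer conjectures that nothing was offered or discarded earlier in the block. She takes the seller's delivery law at that history as her odds and responds optimally.
3. At noncompliant histories, choose optimal offers.

These are finite optimization problems, and each step uses only behavior already defined.

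*Optimality at compliant histories.* Couple all continuations by drawing in advance each customer's choice for every possible offer. A continuation that passes the check makes the same offers as the block policy and earns the same revenue. It then receives at most $\Phi_{k-1}$, by induction on $k$. A continuation that fails earns at most $\Phi_{k-1}$ in total. The block policy surely passes and receives $\Phi_{k-1}$ after the block, so it is optimal. The equilibrium is therefore perfect.

*Unchangeable calendar.* After a failure, let customers expect every product to deliver a good minimizing $w^0_i$, and treat it as the corresponding physical product. Expected revenue net of $w^0$-costs is then at most $H_0(w^0)$ in each period. The seller earns at most $w^0\cdot y+tH_0(w^0)$ from state $(t,y)$. This is the only bound on punishment that was used above. □

Theorems 3 and 4 rest on a revenue guarantee for a seller who exploits fixed responses. For a menu $u$, let

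$$h(u,w)=\sum_{j\in S}P_j\Big(r_j-\min_{i\in A_j}w_i\Big)\ \ge\ \rho(u)-w\cdot c(u).$$

**Lemma 4.** *Suppose $t$ periods remain, prices are at most $\bar r$, and $\min_iy_i\ge a\ge1$. For each remaining period $s$, suppose there is a family of offer sets, including the empty set, whose responses do not depend on the intervening history. Let $h_s(w)$ be the maximum of $h(u,w)$ over these responses. Then there is $w\ge0$ with*

$$\Lambda:=w\cdot y+\sum_sh_s(w)\le\bar rt$$

*such that the seller can earn at least $\Lambda-(m+1)\bar r\,t\,a^{-1/3}$.*

*Proof.* Consider the linear program that chooses, independently in each period, a random offer set and a delivered good for each product. It maximizes expected revenue subject to expected consumption at most $y$. By duality, its value is $\min_{w\ge0}\{w\cdot y+\sum_sh_s(w)\}$, which is at most $\bar rt$. Let $w$ be a minimizer.

Use an optimal solution, but skip each period independently with probability $\delta=a^{-1/3}$. Ignoring stock-outs, the consumption of good $i$ has mean at most $(1-\delta)y_i$ and variance at most $y_i$. By Chebyshev's inequality, it reaches $y_i$ with probability at most $1/(\delta^2y_i)\le\delta$. Stopping at the first stock-out makes the policy feasible. Skipping and stopping together cost at most $(m+1)\delta\bar rt$. □

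**Lemma 5.** *In Example 1, $R_0=R_{RT}=7/4$ and $R_C=15/8$. Moreover, each menu $u$ has a number $\theta(u)\in[0,1]$ with $\theta(u)\le\frac83\min_ic_i(u)$ such that, for all $w\ge0$,*

$$\rho(u)-w\cdot c(u)\le H_0(w)+\theta(u)/8, \tag{3}$$

$$\theta(u)/16\le\max\{H_0(w),h(u,w)\}-\rho(u)+w\cdot c(u). \tag{4}$$

*Proof.* The following menus are available. The last uses even odds, with the high type buying good 1.

| Point | Offer | $(\rho;c_1,c_2)$ |
|---|---|---|
| $z_0$ | nothing | $(0;0,0)$ |
| $z_1$ | good 1 at 2 | $(2;1,0)$ |
| $z_2$ | good 1 at 3, good 2 at 1 | $(3/2;1/4,3/4)$ |
| $z_3$ | good 2 at 1 | $(3/4;0,3/4)$ |
| $z_4$ | good 1 at 3 | $(3/4;1/4,0)$ |
| $z_*$ | good 1 at 3, OG at $3/2$ | $(15/8;5/8,3/8)$ |

Say that a point *dominates* another if it has at least as much revenue and no more consumption. We first show that every menu is dominated by a mixture of these six points.

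Fix an optimal choice for each type. Let the low type choose odds $a$ at price $p$, and let the high type choose odds $b$ at price $p'$. No purchase has zero odds and zero price. Optimality gives $p\le2a_1+a_2$ and

$$3b_1-p'\ge(3a_1-p)^+\ge(a_1-a_2)^+.$$

Consumption is at least $\frac14b_1e_1+\frac34a$, and revenue is at most

$$\tfrac34b_1+f(a),\qquad f(a)=\tfrac34(2a_1+a_2)-\tfrac14(a_1-a_2)^+ . \tag{5}$$

Write $a$ as a mixture of $0,e_1,e_2,(\frac12,\frac12)$, with weight $2\min\{a_1,a_2\}$ on the last point. The function $f$ is linear along this decomposition, with values $0,\frac54,\frac34,\frac98$. Independently, write $b_1$ as a mixture of 0 and 1.

For $b_1=1$, the four resulting points are $z_4,z_1,z_2,z_*$. For $b_1=0$, they are $z_0$, $(\frac54;\frac34,0)$, $z_3$ and $(\frac98;\frac38,\frac38)$. The second of these is dominated by $\frac34z_1+\frac14z_0$. The fourth is dominated by $\frac16z_1+\frac12z_2+\frac13z_4=(\frac43;\frac38,\frac38)$.

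Average over the customers' tie-breaking, and let $\theta(u)$ be the total weight on $z_*$. Then $\theta(u)\le2\,\mathbb E\min\{a_1,a_2\}$, which gives $\theta(u)\le\frac83\min_ic_i(u)$. The minimum of $a_1$ and $a_2$ is positive only if the low type buys an OG. Hence we also have

$$\theta(u)\le\tfrac83\kappa,\qquad \kappa=\sum_{j\text{ an OG}}P_jx_{j1}.$$

Since $z_*=\frac12(z_1+z_2)+(\frac18;0,0)$, inequality (3) follows.

For (4), suppose first that $w_1-w_2\ge1/6$. Then

$$h(u,w)-\rho(u)+w\cdot c(u)=(w_1-w_2)\kappa\ge\theta(u)/16 .$$

Suppose instead that $w_1-w_2<1/6$. The net profit of $z_1$ exceeds that of $z_*$ by $\frac18-\frac38(w_1-w_2)>\frac1{16}$. The other five points have net profit at most $H_0(w)$. Hence $\rho(u)-w\cdot c(u)\le H_0(w)-\theta(u)/16$. This proves (4).

Finally, take $w=(2/3,0)$. By (5), $H_{RT}(w)$ is at most

$$\max_{b_1}\Big(\tfrac34b_1-\tfrac16\mathbb I_{\{b_1>0\}}\Big)+\max_a\Big(f(a)-\tfrac12\mathbb I_{\{a_1>0\}}\Big)=\tfrac7{12}+\tfrac34=\tfrac43 .$$

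Thus $R_0\le R_{RT}\le\frac5{12}+\frac43=\frac74$, and the plan $\frac12(z_1+z_2)$ attains this value. Inequality (3) gives $R_C\le15/8$, which $z_*$ attains. □

**Proof of Theorem 3.** Let

$$\Psi(t,y)=\min_{w\ge0}\{w\cdot y+tH_0(w)\},\qquad E=9T^{3/4},\qquad D_k=3^k(G+E)-E .$$

Then $D_0=G$ and $D_k=3D_{k-1}+2E$.

Consider a positive-probability record with state $(t,y)$, after which at most $k$ disclosures occur almost surely. We prove by induction on $k$ that its continuation payoff $\Pi$ satisfies $\Pi\le\Psi(t,y)+D_k$. This is immediate if $t=0$, which includes the case $k=0$.

Otherwise, let $B$ be the set of periods up to the next disclosure, and let $t'=t-|B|$. All expectations are conditional on the current record. By (E2), the stock $y'$ at the next disclosure satisfies $\mathbb Ey'\le y-\sum_{s\in B}\mathbb Ec(u_s)$. The induction hypothesis therefore gives, for every $w\ge0$,

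$$\Pi\le w\cdot y+\sum_{s\in B}\mathbb E[\rho(u_s)-w\cdot c(u_s)]+t'H_0(w)+D_{k-1}. \tag{6}$$

Put $\Theta=\sum_{s\in B}\mathbb E\theta(u_s)$. Use (3), and choose $w$ to attain $\Psi(t,y)$. This gives

$$\Pi\le\Psi(t,y)+\Theta/8+D_{k-1}. \tag{7}$$

It remains to bound $\Theta$.

If $\min_iy_i<T^{3/4}$, Lemma 5 gives $\Theta\le\frac83\min_iy_i$. Then $\Theta/8\le E$, and (7) completes the induction step.

If $\min_iy_i\ge T^{3/4}$, apply Lemma 4 with $m=2$, $\bar r=3$ and $a=T^{3/4}$. During $B$, allow all offer sets, whose responses are fixed by the current record. After $B$, allow only physical offer sets, whose responses never change. By (E1), some $w\ge0$ satisfies

$$\Pi\ge w\cdot y+\sum_{s\in B}h_s(w)+t'H_0(w)-E .$$

Comparing this with (6) at the same $w$ gives

$$\sum_{s\in B}\mathbb E\big[h_s(w)-\rho(u_s)+w\cdot c(u_s)\big]\le D_{k-1}+E .$$

Since $h_s(w)\ge\max\{H_0(w),h(u_s,w)\}$, inequality (4) yields $\Theta\le16(D_{k-1}+E)$. Now (7) gives $\Pi\le\Psi(t,y)+3D_{k-1}+2E$, as required.

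At the initial record, $\Psi(T,Q)=7T/4$. Revenue is at most payoff, so the theorem follows. □

**Proof of Theorem 4.** (i) Take a sequence of equilibria with $T\to\infty$. Apply Lemma 4 with all offer sets and $a=\underline qT$. It supplies $w^T\ge0$ with $w^T\cdot q\le1$. The equilibrium payoff is at most $\sum_s\mathbb E\rho(u_s)+G$, so (E1) implies

$$w^T\cdot\Big(Q-\sum_s\mathbb Ec(u_s)\Big)+\sum_s\mathbb E\big[h_s(w^T)-\rho(u_s)+w^T\cdot c(u_s)\big]\le G+O(T^{2/3}).$$

Define the continuous, nonnegative function

$$\varphi(u,w)=\max\{H_0(w),h(u,w)\}-\rho(u)+w\cdot c(u).$$

Let $\nu_T$ be the law of $u_s$ when $s$ is uniform over the season. It is a plan. Dividing the preceding inequality by $T$ shows that

$$w^T\cdot\big(q-\mathbb E_{\nu_T}c\big)+\mathbb E_{\nu_T}\varphi(u,w^T)\to0 .$$

Both terms are nonnegative. By compactness, every subsequence has a further subsequence along which $(w^T,\nu_T)$ converges. The first term gives (a) in the limit, and the second gives (b) and (c). The limit plan is thus self-enforcing. Revenue per period converges to its mean revenue, which is at most $R_{ND}$.

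(ii) Take a self-enforcing plan with mean revenue $R_{ND}$ and bid prices $w$. By Carathéodory's theorem, we may assume that it has $J\le m+2$ menus, all satisfying (b) and (c).

Divide the season into $N=O(T^{1/3})$ blocks of length $L=\lceil T^{2/3}\rceil$, with the last possibly shorter. The seller runs the block policy in each. Goodwill is $G$ if the final record shows that every block passed the check, and zero otherwise.

Customers give the scheduled response to the scheduled set. At any other set, they expect each product to deliver a good minimizing $w_i$, and treat it as the corresponding physical product. Lemma 3 gives (E2) and revenue at least $TR_{ND}-C_0N\sqrt L$.

To verify (E1), note that an unscheduled response has $h(u,w)\le H_0(w)$. By (b) and (c), therefore,

$$h_s(w)=\rho(u_s)-w\cdot c(u_s)\in[0,1].$$

Couple any seller strategy with the prescribed one through the customers' choices. Their offers and revenues agree until the first violation of a check. If there is no violation, their payoffs agree.

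Suppose the first violation occurs in a block that began with $t$ periods left. The stock is then at most $y(t)$ and goodwill is lost. The seller's conditional expected remaining payoff is at most

$$w\cdot y(t)+\sum_{\text{last }t\text{ periods}}h_s(w)\ \le\ tR_{ND}+1/\underline q+JN ,$$

where we used (a) and Step 1 of the block policy. From the same point, the prescribed strategy yields at least

$$(t-L)R_{ND}-C_0N\sqrt L+G .$$

The latter is larger whenever $G\ge L+C_0N\sqrt L+JN+1/\underline q$. The right side is $O(T^{2/3})$, which completes the proof. □
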